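# A Short Convergence Proof for Asynchronous Zeroth-Order Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous zeroth-order distributed learning, agents minimize an average of coupled nonconvex costs by exchanging delayed function values. Behmandpoor, Moonen and Patrinos state the rate $\mathcal O(\mu^2)+\mathcal O(1/\sqrt T)$ for this method, where $\mu$ is the smoothing parameter and $T$ the horizon. This paper proves that theorem, for every fixed $\mu$, from one descent inequality. The inequality compares all stored queries with the gradient at a single earlier iterate, which handles delays and idle agents together. It also gives their explicit finite-time bound, for arbitrary stepsizes, after two corrections. As printed, that bound is false. Counterexamples show that both corrections are needed, and that the constant in $\mathcal O(1/\sqrt T)$ cannot be independent of $\mu$.

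**Index Terms.** Asynchronous optimization, zeroth-order methods, bounded delay, nonconvex optimization.

## I. Introduction

### A. Learning from delayed function values

Agents that observe only their own costs can still descend on the average cost. They perturb their parameters at random, exchange the resulting cost differences, and multiply each received difference by the matching perturbation. With delays, an update reuses randomness that has already influenced the current iterate, so it is not conditionally unbiased. Three approaches in the literature bear on this difficulty.

*Path-length approach:* The error due to outdated information is bounded by the distance traveled during the delay [2].

*Timestamp approach:* Each stored query is compared with the gradient at its own timestamp. Tang, Ren and Li [3] introduced the exchange of time-stamped difference quotients and analyzed constant stepsizes. Zheng, Javidi and Touri [4] treated diminishing stepsizes and exact function values through six lemmas, four of which control delay terms. These are the closest earlier works. In both, all agents update at every instant with a common stepsize.

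*Lagged-iterate approach:* For gradient methods with Markovian samples, one conditions on an iterate old enough that the current sample is almost unbiased [5], [6].

The proof below combines the first and third ideas. Its simplification comes from using one lagged iterate, the *anchor*, for all agents, all stored queries and a whole block of time instants.

### B. The theorems under study

Behmandpoor, Moonen and Patrinos [1] allow noisy oracles, individual stepsizes and idle agents. Their main results are a finite-time bound [1, Thm. VI.2] and a convergence theorem with a rate [1, Thm. VI.4]. Their argument uses four auxiliary propositions, bounds the gradients of delayed surrogate functions, and then transfers the bound to the true gradient. It treats old queries as unbiased given the present, although they are by then determined. No result of [1] is used here.

This paper makes three contributions.

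1. Both theorems are derived from a standard moment computation and one descent lemma. There is no transfer from surrogate to true gradients and no upper limit on the stepsizes.
2. All three conclusions of [1, Thm. VI.4] are proved for every fixed $\mu$. The constant of the $1/\sqrt T$ term grows at most like $\log(1/\mu)$, and an example shows that it can be unbounded.
3. The inequality of [1, Thm. VI.2] is disproved as printed. It is proved once idle instants are removed from its denominator and its variance constant is corrected. All other constants are kept or improved.

The complete convergence proof occupies Appendices A and B. The counterexamples in Appendix C serve only to justify the form of the statements.

## II. System Model

There are $m$ agents. Agent $i$ controls the block $\theta_i\in\mathbb R^{n_i}$ of $\theta\in\mathbb R^n$, and the common problem is

$$
\operatorname*{minimize}_{\theta\in\mathbb R^n}\ f(\theta):=\frac1m\sum_{\ell=1}^m f_\ell(\theta).\tag{1}
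$$

Agent $\ell$ observes values $F_\ell(\theta,\xi)$, where $\xi$ is a random sample. We write $\nabla_i$ for the gradient in block $i$, $\bar n:=\max_i n_i$, and $x_+:=\max\{x,0\}$.

**Assumption I (costs).** Each $\nabla f_\ell$ is $L$-Lipschitz and has norm at most $G$. Moreover, $\mathbb E_\xi F_\ell(\theta,\xi)=f_\ell(\theta)$ and $f^\star:=\inf f>-\infty$.

## III. Learning Setup

### A. Activity times and delays

Agent $i$ updates at the instants of a set $T_u^i\subseteq\mathbb N$. It stores one query from each agent in $\mathcal N_i:=\{\ell: f_\ell\text{ depends on }\theta_i\}$. At time $t$, the query stored from $\ell$ has timestamp $\tau_i^{\ell,t}$. Until a first query arrives, the entry is empty, with value and timestamp zero.

**Assumption II (asynchrony).** In any $D$ consecutive instants, each agent updates at least once and queries at least once. Messages take at most $D$ instants to arrive.

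Let $d$, called $D^{\max}$ in [1], be any integer such that always

$$
(t-d)_+\le\tau_i^{\ell,t}\le t.\tag{2}
$$

For instance, $d=3D$ works: a message from $\ell$ arrives in every $2D$ consecutive instants, and it is at most $D$ instants old on arrival.

### B. Queries and updates

Fix $\mu>0$, a batch size $B$, a point $\theta^0$ and stepsizes $\gamma_i^t>0$. With $u^s\sim\mathcal N(0,I_n)$, a query by agent $\ell$ at time $s$ defines

$$
g_\ell^s:=\frac1{\mu B}\sum_{j=1}^B\Big[F_\ell(\theta^s+\mu u^s,\bar\xi_\ell^{s,j})-F_\ell(\theta^s,\xi_\ell^{s,j})\Big]u^s.\tag{3}
$$

Only the scalar coefficient and its timestamp are sent, since each agent remembers its own block of $u^s$. Algorithm 1 of [1] is

$$
\theta_i^{t+1}=\theta_i^t-a_i^tw_i^t,\qquad
a_i^t:=\gamma_i^t\,\mathbf 1[t\in T_u^i],\qquad
w_i^t:=\frac1m\sum_{\ell\in\mathcal N_i}\Big(g_\ell^{\tau_i^{\ell,t}}\Big)_i,\tag{4}
$$

where empty entries contribute zero.

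We use the independence conventions implicit in [1]. Perturbations and samples are drawn afresh at each instant, independently of each other, and the $B$ sample pairs in a batch are independent. The update sets and stepsizes are deterministic. The *schedule* of query and arrival times may be random, but it is independent of the perturbations and samples.

**Assumption III (oracle).** One of the following holds for all $\ell$ and $\theta$.

- **(S)** *Shared samples:* $\bar\xi=\xi$ in each pair, $F_\ell(\cdot,\xi)$ is differentiable, and $\mathbb E\|\nabla F_\ell(\theta,\xi)-\nabla f_\ell(\theta)\|^2\le\sigma^2$.
- **(I)** *Independent samples:* $\bar\xi$ and $\xi$ are independent copies, $\mathbb E\|\xi\|^2\le v^2$, and $F_\ell(\theta,\cdot)$ is $L_\xi$-Lipschitz.

Case (S) is the setting of [1, Thm. VI.4], and case (I) covers that of [1, Thm. VI.2].

## IV. Zeroth-Order Optimization

Following Nesterov and Spokoiny [7], let $f_\ell^\mu(\theta):=\mathbb E f_\ell(\theta+\mu u)$ and $f^\mu:=\frac1m\sum_\ell f_\ell^\mu$. Define

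$$
V:=2(\bar n+2)G^2+\frac{\mu^2L^2}{2}\bar n(n+2)(n+4)+\frac{\bar n}{B}\times
\begin{cases}(n+2)\sigma^2&\text{in case (S)},\\ 2L_\xi^2v^2/\mu^2&\text{in case (I)}.\end{cases}\tag{5}
$$

Let $\mathcal F^s$ be generated by the perturbations and samples drawn before time $s$. The next estimates are of a standard kind [3], [4], [7]. They are proved in Appendix A.

**Proposition IV.1 (smoothing and moments).**

1. Each $\nabla f_\ell^\mu$ is $L$-Lipschitz, has norm at most $G$, and lies within $\mu L\sqrt n$ of $\nabla f_\ell$. Also, $f^\star\le f^\mu\le f+\mu^2Ln/2$.
2. For every fixed schedule, $\mathbb E[g_\ell^s\mid\mathcal F^s]=\nabla f_\ell^\mu(\theta^s)$ and $\mathbb E\|(g_\ell^s)_i\|^2\le V$.

## V. Convergence Study

### A. Further definitions

As in [1], $\Theta_i^t$ stacks the outdated points $\theta^{\tau_i^{\ell,t}}$, $\ell\in\mathcal N_i$, and $\bar\Theta_i^t$ stacks equally many copies of $\theta^t$. The surrogate gradient of agent $i$ is

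$$
\nabla_i\tilde f_i(\Theta_i^t):=\frac1m\sum_{\ell\in\mathcal N_i}\nabla_if_\ell\big(\theta^{\tau_i^{\ell,t}}\big).
$$

For a horizon $T$, put

$$
c_t^2:=\sum_{i=1}^m(\gamma_i^t)^2,\qquad Q:=\sum_{t=0}^Tc_t^2,\qquad M:=\frac{L(2md+1)}2.
$$

For stepsizes below $1/M$, the claim printed in [1, Thm. VI.2] is

$$
\min_{t\le T}\mathbb E\|\nabla_i\tilde f_i(\Theta_i^t)\|^2\le\frac{\mu^2L^2(n+3)^3}{2m}
+\frac{2\mu^2Ln+2(f(\theta^0)-f^\star)+2M(\tilde\sigma^2/B)Q}{\eta\sum_{t=0}^T\min_j\gamma_j^t},\tag{6}
$$

where $\eta:=1-M\max_{j,t}\gamma_j^t$ and

$$
\tilde\sigma^2:=4(n+4)(\sigma^2+G^2)+\mu^2L^2(n+6)^3+4BL_\xi^2v^2/\mu^2.
$$

### B. Main results

The first theorem is the corrected form of (6).

**Theorem V.1 (finite-time bound).** Let Assumptions I–III hold, with arbitrary positive stepsizes. If agent $i$ updates at least once by time $T$, then

$$
\min_{t\le T}\mathbb E\|\nabla_i\tilde f_i(\Theta_i^t)\|^2\le4n\mu^2L^2
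+\frac{\mu^2Ln+2(f(\theta^0)-f^\star)+4MVQ}{\sum_{t\le T,\ t\in T_u^i}\gamma_i^t}.\tag{7}
$$

*Proof.* See Appendix B. ∎

Since $8mn\le8n^2\le(n+3)^3$ and $\eta\le1$, inequality (7) implies (6) after two changes: the denominator is summed over update instants only, and $\tilde\sigma^2/B$ is replaced by $2V$. In particular, (6) holds verbatim in case (I) if $T_u^i=\mathbb N$ and $\bar n\le B\le(n+4)/(\bar n+2)$, because then $2V\le\tilde\sigma^2/B$ term by term.

The second theorem concerns the original objective.

**Theorem V.2 (asymptotic behavior and rate).** Let Assumptions I–III hold and let $\gamma_i^t\to0$ for every $i$. Then, for all $i$ and $\ell\in\mathcal N_i$:

1. $\mathbb E\|\bar\Theta_i^t-\Theta_i^t\|^2\to0$;
2. $\mathbb E|f_\ell(\theta^t)-f_\ell(\theta^{\tau_i^{\ell,t}})|\to0$.

Suppose further that $\gamma_i^t=\beta_i/\sqrt{t+r}$ with $\beta_i,r>0$. In case (S), for all $T\ge1$,

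$$
\min_{t\le T}\mathbb E\|\nabla f(\theta^t)\|^2\le C\mu^2+\frac{C\Lambda}{\sqrt T},\qquad
\Lambda:=1+\min\Big\{\log T,\ \big(\log\tfrac1\mu\big)_+\Big\},\tag{8}
$$

where $C$ is independent of $\mu$, $B$ and $T$. In case (I), the same holds with $\Lambda/\mu^2$ in place of $\Lambda$.

*Proof.* See Appendix B. ∎

For fixed $\mu$, the factor $\Lambda$ is bounded in $T$. Hence (8) is the rate $\mathcal O(\mu^2)+\mathcal O(1/\sqrt T)$ of [1, Thm. VI.4]. The last item below rules out the stronger reading in which both hidden constants are independent of $\mu$.

**Proposition V.3 (limits of the printed statements).** Under the assumptions of [1]:

1. Inequality (6) can fail when an agent has idle instants, even with $2V$ in place of $\tilde\sigma^2/B$.
2. It can fail without idle instants, for exact oracles and large $B$.
3. It can fail without idle instants, for $B=1$ and large $n$.
4. There is one fixed instance of case (S), with $\gamma^t=1/(2\sqrt{t+1})$, for which

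$$
\limsup_{T\to\infty}\ \sqrt T\,\lim_{\mu\to0}\ \min_{t\le T}\mathbb E\|\nabla f(\theta^t)\|^2=\infty.
$$

*Proof.* See Appendix C. ∎

The first three failures have simple causes. An idle agent makes no progress. A batch shares one perturbation, so batching does not reduce the variance due to that perturbation. Finally, $\mathbb E\|u_i\|^2$ equals $n_i$, whereas [1] bounds it by one.

## VI. Conclusion

A gradient taken before all the timestamps in use is unaffected by the randomness of the stored queries. Holding it fixed for $D$ instants also gives every agent time to contribute its block. These two observations reduce the analysis to one telescoping sum. The exact growth in $1/\mu$ of the constant in (8) is not determined here: it is unbounded and at most logarithmic.

## Appendix A. Preliminaries

We use the standard inequality $|\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle|\le\frac L2\|y-x\|^2$ for functions with $L$-Lipschitz gradient. Taking $y=x-\nabla\phi(x)/L$ gives $\|\nabla\phi(x)\|^2\le2L(\phi(x)-\inf\phi)$.

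**Proof of Proposition IV.1.** The gradient claims in item 1 follow from $\nabla f_\ell^\mu(x)=\mathbb E\nabla f_\ell(x+\mu u)$ and $\mathbb E\|u\|\le\sqrt n$. The value claims follow by averaging

$$
f^\star\le f(x+\mu u)\le f(x)+\mu\langle\nabla f(x),u\rangle+\tfrac12L\mu^2\|u\|^2.
$$

For item 2, condition on $\mathcal F^s$, which fixes $x=\theta^s$. Write

$$
g_\ell^s=(q+e)u,\qquad q:=\frac{f_\ell(x+\mu u)-f_\ell(x)}\mu.
$$

Given $u$, the noise $e$ is an average of $B$ independent centered variables. Gaussian integration by parts therefore gives $\mathbb Eg_\ell^s=\mathbb E[qu]=\nabla f_\ell^\mu(x)$. Moreover,

$$
\mathbb E\|(g_\ell^s)_i\|^2=\mathbb E\big[(q^2+e^2)\|u_i\|^2\big],\qquad
q^2\le2\langle\nabla f_\ell(x),u\rangle^2+\tfrac12\mu^2L^2\|u\|^4.
$$

In case (I), $\operatorname{Var}F_\ell(y,\xi)\le\mathbb E|F_\ell(y,\xi)-F_\ell(y,0)|^2\le L_\xi^2v^2$, so $\mathbb E[e^2\mid u]\le2L_\xi^2v^2/(B\mu^2)$. In case (S), each centered variable equals

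$$
\int_0^1\big\langle\nabla F_\ell(x+\lambda\mu u,\xi)-\nabla f_\ell(x+\lambda\mu u),\,u\big\rangle\,d\lambda,
$$

so $\mathbb E[e^2\mid u]\le\sigma^2\|u\|^2/B$. The bound $V$ now follows from the Gaussian moments

$$
\begin{gathered}
\mathbb E\|u_i\|^2=n_i,\qquad \mathbb E\langle z,u\rangle^2\|u_i\|^2\le(n_i+2)\|z\|^2,\\
\mathbb E\|u\|^2\|u_i\|^2=n_i(n+2),\qquad \mathbb E\|u\|^4\|u_i\|^2=n_i(n+2)(n+4).\qquad∎
\end{gathered}
$$

*Remark.* The variance computation in [1] also uses $L$-smoothness of each $F_\ell(\cdot,\xi)$, which is not among its assumptions. If this is granted in case (S), the estimate for $q^2$ applies directly to the batch average of the $F_\ell(\cdot,\xi)$. The last term of (5) may then be replaced by $2(\bar n+2)\sigma^2/B$, which recovers the linear dependence on dimension of the $\sigma^2$ term in [1, Cor. VI.3].

## Appendix B. Convergence Study

Let $\delta^t:=\theta^{t+1}-\theta^t$ and $\Delta:=f^\mu(\theta^0)-f^\star$. By convexity and Proposition IV.1, $\mathbb E\|w_i^t\|^2\le V$. Thus, for every schedule,

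$$
\mathbb E\|\delta^t\|^2\le Vc_t^2.\tag{9}
$$

**Lemma B.1 (anchored descent).** Let $K\ge d$, and choose deterministic anchor times with $(t-K)_+\le k(t)\le(t-d)_+$. Put

$$
p^t:=\nabla f^\mu(\theta^{k(t)}),\qquad h_i^t:=\frac1m\sum_{\ell\in\mathcal N_i}\nabla_if_\ell^\mu\big(\theta^{\tau_i^{\ell,t}}\big).
$$

Then

$$
S:=\sum_{t=0}^T\sum_{i=1}^ma_i^t\,\mathbb E\max\{\|p_i^t\|^2,\|h_i^t\|^2\}\le\frac32\Big[\Delta+L(2mK+1)VQ\Big].\tag{10}
$$

*Proof.* It suffices to prove (10) for a fixed schedule and then average. Let $R_t:=\sum_{s=k(t)}^{t-1}\|\delta^s\|$. Since $\|\nabla f^\mu(\theta^t)-p^t\|\le LR_t$, smoothness gives

$$
f^\mu(\theta^{t+1})-f^\mu(\theta^t)\le-\sum_ia_i^t\langle p_i^t,w_i^t\rangle+LR_t\|\delta^t\|+\tfrac L2\|\delta^t\|^2.\tag{11}
$$

By (2), every timestamp $\tau$ in use at time $t$ lies in $[k(t),t]$. This has two consequences.

First, $p^t$ is $\mathcal F^\tau$-measurable. Each stored query in $\mathbb E\langle p_i^t,w_i^t\rangle$ may therefore be replaced by its conditional mean. Empty entries occur only for $t\le d$, when $p^t=p^0$, and their terms in $h_i^t$ have total norm at most $G$. Hence

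$$
\mathbb E\langle p_i^t,w_i^t\rangle\ge\mathbb E\langle p_i^t,h_i^t\rangle-G\|p_i^0\|\,\mathbf 1[t\le d].\tag{12}
$$

Second, $\|h_i^t-p_i^t\|\le LR_t$, where we use $\nabla_if_\ell^\mu=0$ for $\ell\notin\mathcal N_i$. Both vectors have norm at most $G$, so

$$
\langle p_i^t,h_i^t\rangle\ge\max\{\|p_i^t\|^2,\|h_i^t\|^2\}-GLR_t.\tag{13}
$$

Insert (12) and (13) into the expectation of (11), and sum over $t$. Using $f^\mu\ge f^\star$ and Cauchy–Schwarz in $i$, we obtain

$$
S\le\Delta+L\sum_{t=0}^T\mathbb E\Big[R_t\big(\|\delta^t\|+G\sqrt m\,c_t\big)+\tfrac12\|\delta^t\|^2\Big]+G\|p^0\|\sum_{t\le\min\{d,T\}}c_t.
$$

By (9) and $G^2\le V$, the middle term is at most

$$
LV\Big[(1+\sqrt m)\sum_{t=0}^T\sum_{s=k(t)}^{t-1}c_sc_t+\frac Q2\Big]\le L\big(2mK+\tfrac12\big)VQ,
$$

because $c_sc_t\le(c_s^2+c_t^2)/2$. Since $\|p^0\|^2\le2L\Delta$, the last term is at most

$$
\sqrt{2L\Delta\,V(d+1)Q}\le\tfrac12\Delta+L(mK+1)VQ.
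$$

Adding the three terms gives (10). ∎

To remove the smoothing, we use that $\|x-y\|\le\mu L\sqrt n$ implies

$$
\|x\|^2\le\tfrac43\|y\|^2+4n\mu^2L^2.\tag{14}
$$

**Proof of Theorem V.1.** Take $k(t)=(t-d)_+$ and $K=d$. Keeping only agent $i$ in (10) gives

$$
\Big(\sum_{t\le T}a_i^t\Big)\min_{t\le T}\mathbb E\|h_i^t\|^2\le\tfrac32(\Delta+2MVQ).
$$

Apply (14) with $x=\nabla_i\tilde f_i(\Theta_i^t)$ and $y=h_i^t$, and use $\Delta\le f(\theta^0)-f^\star+\mu^2Ln/2$. ∎

**Proof of Theorem V.2.** By (2) and (9),

$$
\mathbb E\big\|\theta^t-\theta^{\tau_i^{\ell,t}}\big\|^2\le dV\sum_{s=(t-d)_+}^{t-1}c_s^2\to0.
$$

This gives item 1, and item 2 follows because $f_\ell$ is $G$-Lipschitz.

The left side of (8) is at most $G^2$, so we may assume $\mu\le1$ and $T\ge D$. Take

$$
k(t)=\big(D\lfloor t/D\rfloor-d\big)_+,\qquad K=D+d.
$$

Then $p^t$ is constant on each block $\{jD,\dots,jD+D-1\}$, and every agent updates in each block. At least $T/(2D)$ complete blocks lie in $[0,T]$, so

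$$
S\ge\frac{T}{2D}\cdot\frac{\min_i\beta_i}{\sqrt{T+r}}\cdot\min_{t\le T}\mathbb E\|\nabla f^\mu(\theta^t)\|^2.
$$

Since $Q=\mathcal O(1+\log T)$, inequalities (10) and (14) give

$$
\min_{t\le T}\mathbb E\|\nabla f(\theta^t)\|^2\le4n\mu^2L^2+C_0(\Delta+V)\frac{1+\log T}{\sqrt T},
$$

where $C_0$ depends only on $L,m,D,d,r$ and the $\beta_i$. For every $\lambda>0$, the inequality $\log x\le x-1$ at $x=\lambda\sqrt T$ yields

$$
\frac{1+\log T}{\sqrt T}\le2\lambda+\frac{2\log(1/\lambda)}{\sqrt T}.
$$

In case (S), $\Delta+V$ is bounded uniformly in $\mu\le1$ and $B$, and we take $\lambda=\mu^2$. In case (I), $\Delta+V=\mathcal O(\mu^{-2})$, and we take $\lambda=\mu^4$. The bounds before and after this substitution give the two alternatives in $\Lambda$. ∎

## Appendix C. Counterexamples

This appendix proves Proposition V.3. Let $H$ be the Huber function, equal to $\|x\|^2/2$ for $\|x\|\le1$ and to $\|x\|-1/2$ otherwise. It has $L=G=1$ and $\|\nabla H(x)\|=\min\{\|x\|,1\}$. An exact oracle means $F_\ell=f_\ell$ and $\sigma=v=0$.

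Items 1–3 use a constant stepsize $\gamma<1/M$. For fixed $\theta^0$, the right side of (6) tends, as $T\to\infty$, to

$$
\frac{\mu^2L^2(n+3)^3}{2m}+\frac{2mM\gamma\tilde\sigma^2}{\eta B}.\tag{15}
$$

**Proof of item 1.** Take $m=n=B=1$ and $f=H$, with an exact oracle. The agent queries at every instant without delay and updates at multiples of $4$, so we may take $D=d=4$. Let $T=4N-1$ and $\theta^0=3\gamma N/2$.

While the iterates and query points remain in $[1,\infty)$, each of the $N$ updates subtracts $\gamma(u^t)^2$. By the law of large numbers and $\max_{t\le T}|u^t|=o(N)$, they all remain there with probability tending to one as $N\to\infty$. The left side of (6) thus tends to $1$. The right side tends to

$$
32\mu^2+\frac{3/4+2M\gamma\tilde\sigma^2}{\eta},
$$

which is less than $1$ for small $\mu$ and $\gamma$. The same is true with $2V$ in place of $\tilde\sigma^2$. ∎

**Proof of item 2.** Take $m=n=2$, write $x=\theta_1$, and let $f_1=2x$ and $f_2=2H(x)-2x$, so that $f=H(x)$. Use exact oracles and $x^0=1$. Both agents act at every instant. Agent 1 uses its own query at once and that of agent 2 one instant late. Then

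$$
\nabla_1\tilde f_1(\Theta_1^t)=H'\big(x^{(t-1)_+}\big),\qquad x^{t+1}=z^t-\gamma(u_1^t)^2,
$$

where $z^t$ is $\mathcal F^t$-measurable. The left side of (6) is therefore at least

$$
\inf_{z\in\mathbb R}\mathbb E\min\{1,(z-\gamma u_1^2)^2\}>0,
$$

whatever $\mu$, $B$ and $T$ are. But (15) tends to zero as $\mu\to0$ and $B\to\infty$. ∎

**Proof of item 3.** Take $m=B=D=d=1$, with no actual delay. Let $F(x,\xi)=H(x)+\xi$ with independent samples $\xi\sim\mathcal N(0,v^2)$, so that $L_\xi=1$ and $\sigma=0$. For fixed $\varepsilon>0$ and an integer $J\to\infty$, set

$$
n=J^2,\qquad\mu=n^{-2},\qquad v=\mu\sqrt n,\qquad\gamma=\varepsilon/n.
$$

Then (15) tends to $16M\varepsilon$.

In the notation of Appendix A, a step is $-\gamma qu-\gamma eu$, where $\mathbb E\|qu\|^2=\mathcal O(n)$ and $e\sim\mathcal N(0,2n)$. Summing each part over $J$ steps gives $\theta^t=\theta^{t-J}+Y+Z$. Here $\mathbb E\|Y\|=\mathcal O(J\gamma\sqrt n)=\mathcal O(1)$. The vector $Z$ is symmetric and independent of $\theta^{t-J}$, and $\|Z\|^2/(2\varepsilon^2J)\to1$ in probability.

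By symmetry, $\|\theta^{t-J}+Z\|\ge\|Z\|$ with probability at least $1/2$. Hence $\mathbb P(\|\theta^t\|\ge1)\ge1/2-o(1)$, uniformly in $t\ge J$ and $\theta^0$. By (9), a sufficiently distant $\theta^0$ gives the same bound for $t<J$. The left side of (6) is thus at least $1/2-o(1)$ for every $T$, which contradicts (6) when $16M\varepsilon<1/2$. ∎

**Proof of item 4.** The example lets rare noise carry the iterate over a barrier onto a long slope. This device appears in the lower bounds of Fatkhullin, Hübler and Lan [8]. Here it is repeated at infinitely many scales in one instance. Take $m=n=B=1$, with no delay or idle instant.

*The oracle.* We will construct $f\ge0$ with $L=G=1$ and $f(x)=x^2/2$ on $[-1,1]$. Choose a continuous $\pi:\mathbb R\to[0,1/2]$ that vanishes at $0$ and outside $(-1,1)$, and for small $|x|>0$ satisfies

$$
\pi(x)=z^{-2}(\log z)^{-4/3},\qquad z=\log(1/|x|).
$$

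Let $\xi=(\epsilon,U)$ consist of a uniform sign and an independent uniform variable on $(0,1)$. Put

$$
F(x,\xi):=f(x)+\epsilon\int_0^x\psi(y,U)\,dy,\qquad
\psi(y,U):=\frac{(1-U/\pi(y))_+}{\sqrt{\pi(y)}},
$$

with $\psi=0$ where $\pi=0$. This oracle is unbiased and continuously differentiable in $x$, and it satisfies (S) with $\sigma=1$. As $\mu\to0$, each $\theta^t$ converges almost surely to $x_t$, where $x_0=\theta^0$ and

$$
x_{t+1}=x_t-\gamma^t(u^t)^2F'(x_t,\xi^t).
$$

By bounded convergence, it suffices to bound $\mathbb Ef'(x_t)^2$ from below.

*The exit point.* Let $\nu$ be the first time at which $|x_t|>1$. Let $X:=x_\nu$, with $X:=0$ if $\nu=\infty$. Neither depends on $f$ outside $[-1,1]$.

Consider the noise-free path $y_t:=x_0\prod_{s<t}(1-\gamma^s(u^s)^2)$. Almost surely, no factor vanishes, $\gamma^s(u^s)^2\to0$, and $\sum_{s<t}\gamma^s(u^s)^2\sim\sqrt t$ by the strong law. Hence $\log(1/|y_t|)\sim\sqrt t$. Fix $x_0\ne0$ so small that $\sup_t|y_t|\le1$ with positive probability, and condition on such a sequence $(u^t)$.

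The numbers $\pi_t:=\pi(y_t)\asymp t^{-1}(\log t)^{-4/3}$ are summable, so $\prod_t(1-\pi_t)>0$. The disjoint events

$$
\{U_s\ge\pi_s\text{ for all }s<t,\quad U_t\le\pi_t/2,\quad\epsilon_t=-1\}
$$

therefore have probabilities of order $\pi_t$. On the event indexed by $t$, we have $x_s=y_s$ for $s\le t$ and

$$
x_{t+1}\ge y_{t+1}+\frac{\gamma^t(u^t)^2}{2\sqrt{\pi_t}}.
$$

For large $t$ with $|u^t|\ge1$, this is the exit step, and $X$ is at least a constant times $(\log t)^{2/3}$. That event contributes at least a constant times $1/(t\log t)$ to the conditional mean of $\sqrt{X_+}$. The sum of $1/(t\log t)$ over such $t$ diverges almost surely. Thus $\mathbb E\sqrt{X_+}=\infty$, which forces

$$
\limsup_{R\to\infty}R\,\mathbb P(X>2R)=\infty.\tag{16}
$$

The noise-free path also shows that $b_t:=\mathbb E\big[x_t^2\,\mathbf 1[\nu>t]\big]>0$ for every $t$.

*The slopes.* Let $f'$ return linearly to zero at $\pm2$, and keep $f$ constant to the left of $-2$. We extend $f$ to the right in stages $j=1,2,\dots$, each ending with $f'=0$.

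By (16), there are $R\ge5$, beyond the part already defined, and an integer $N$ such that

$$
\mathcal A:=\{2R<X\le N,\ \nu\le N\}
$$

has probability at least $j/R$. Define $\kappa>0$ by $\kappa^2=R/(16\sqrt T)$, and choose $T\ge\max\{j,N\}$ so large that

$$
\kappa\le1,\qquad N\le\frac R{8\kappa},\qquad\min_{t<N}b_t\ge\frac j{32\sqrt T}.
$$

Keep $f$ constant up to $R$, and let it rise by $R/2$ on $[R,2R]$. Give it slope $-\kappa$ on $[2R,\,2R+R/(4\kappa)]$, and flatten it within one further unit. This can be done with $L=G=1$, and the stage never goes below its starting height.

On $\mathcal A$, the iterate lands on this slope, where there is no sample noise. It then moves right by $\kappa\gamma^t(u^t)^2$ per step. The sum of these quantities over $\nu\le t<T$ has conditional mean at most $\kappa\sqrt T=R/(16\kappa)$. By Markov's inequality, with conditional probability at least $1/2$ the sum is at most $R/(8\kappa)$, and the iterate stays on the slope through time $T$. Consequently,

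$$
\mathbb Ef'(x_t)^2\ge\frac{j\kappa^2}{2R}=\frac j{32\sqrt T}\qquad(N\le t\le T).
$$

For $t<N$, the same bound follows from $\mathbb Ef'(x_t)^2\ge b_t$. Later stages do not affect these estimates, and $j$ is arbitrary. ∎

## References

[1] P. Behmandpoor, M. Moonen, and P. Patrinos, "Asynchronous message-passing and zeroth-order optimization based distributed learning with a use-case in resource allocation in communication networks," arXiv:2311.04604.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989, ch. 7.

[3] Y. Tang, Z. Ren, and N. Li, "Zeroth-order feedback optimization for cooperative multi-agent systems," *Automatica*, vol. 148, 110741, 2023; arXiv:2011.09728.

[4] X. Zheng, T. Javidi, and B. Touri, "Zeroth-order non-convex optimization for cooperative multi-agent systems with diminishing step size and smoothing radius," arXiv:2401.03998.

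[5] J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan, "Ergodic mirror descent," *SIAM J. Optim.*, vol. 22, no. 4, pp. 1549–1578, 2012.

[6] T. Sun, Y. Sun, and W. Yin, "On Markov chain gradient descent," arXiv:1809.04216.

[7] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, no. 2, pp. 527–566, 2017.

[8] I. Fatkhullin, F. Hübler, and G. Lan, "Can SGD handle heavy-tailed noise?" arXiv:2508.04860.
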